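\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LDLF}{\ensuremath{\mathrm{LDL}_{\mathrm F}}}
\newcommand{\QPLDLF}{\ensuremath{\mathrm{QPLDL}_{\mathrm F}}}
\newcommand{\RMGF}{\ensuremath{\mathrm{RMG}_{\mathrm F}}}
\newcommand{\iBGF}{\ensuremath{\mathrm{iBG}_{\mathrm F}}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ANE}{\mathcal{A}_{\mathrm{NE}}(\mathcal{G})}
\newcommand{\Ac}{\mathrm{Ac}}
\newcommand{\Lose}{\mathrm{Lose}}

\begin{document}

\begin{frontmatter}

\title{Nash Runs by Splicing in Games with LDL Goals over Finite Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gutierrez, Perelli, and Wooldridge characterised, by an automaton of doubly
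exponential size, the plays generated by pure Nash equilibria in Reactive
Modules games and iterated Boolean games with goals in \emph{Linear Dynamic
Logic} on finite traces (\LDLF). We give a short proof of their theorem. The
proof splices strategy profiles together along a play. It solves no zero-sum
game and never has to identify a deviating player. With unrestricted strategies,
the equilibrium plays form the language of a B\"uchi automaton. With
finite-state strategies, they are exactly the ultimately periodic words of that
language, a qualification that cannot be dropped. A single deletion rule
computes the automaton and gives the 2EXPTIME upper bounds for equilibrium
existence and equilibrium checking. Beyond elementary automata theory, these
proofs use only the translation of \LDLF{} into automata on finite words.
\end{abstract}

\begin{keyword}
Boolean Games \sep Nash Equilibrium \sep Temporal Logic \sep Automata
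\end{keyword}

\end{frontmatter}

\section{Introduction}

In a \emph{Boolean game}~\cite{HHMW01}, each player chooses the values of some
Boolean variables and wants a formula over all the variables to come out true.
In \emph{iterated Boolean games}~\cite{GHW15b} the choice is repeated forever,
and in \emph{Reactive Modules games}~\cite{GHW17} it is also constrained by
guarded commands. Gutierrez, Perelli, and Wooldridge~\cite{GPW} studied both
models with \LDLF{} goals, a goal being met when some finite prefix of the play
satisfies it. Their main theorem, ``\RMGF{} Expressiveness'', concerns the
\emph{Nash runs}, that is, the plays generated by Nash equilibria. It provides
an automaton on infinite words that recognises them. The automaton can be built
in doubly exponential time, which places \textsc{NE Non-Emptiness},
\textsc{E-Nash}, and \textsc{A-Nash} in 2EXPTIME.

In this paper we prove these results again, from one observation. Run
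deterministic automata for the goals along a play. Suppose that, for each round
separately, \emph{some} strategy profile started in the current state makes the
move of that round and leaves no loser of the play a way to win. These profiles
may have nothing to do with one another, and each may leave the play after one
step. Nevertheless, they combine into an equilibrium: follow the play and, if
the first departure from it occurs in round $k$, continue with the profile of
round $k$. Hence, once the losers are fixed, being a Nash run can be checked one
transition at a time.

Firstly, we turn this observation into a proof of the expressiveness theorem
(Theorem~\ref{thm:main}). We cover both unrestricted strategies and the
finite-state strategies of~\cite{GPW}. For the latter, the theorem has to be
read as a statement about ultimately periodic plays (Example~\ref{ex:up}).
Secondly, we compute the automaton and derive the three upper bounds
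(Theorem~\ref{thm:complexity}). Thirdly, we extend both theorems to
quantified-prefix goals and to strong Nash equilibria (Theorem~\ref{thm:ext}).

\subsection*{Motivation and Previous Work}

The proof in~\cite{GPW} rests on a characterisation of equilibria by punishment
strategies~\cite{GHW15a}. For each player, it builds a Rabin tree automaton for
the punishments of that player~\cite{PR89}, and then a Rabin word automaton for
the branches of the accepted trees~\cite{NW98}. These automata are combined by
products and unions. An equilibrium is recovered by running the punishments in
parallel, with a flag naming the player who deviated.

The simplest alternative that we know is due to Rajasekaran and
Vardi~\cite{RV21}; see also~\cite{RV22}. For goals given by deterministic finite
automata, they decide the existence of equilibria by combining safety games with
a search for a lasso in a B\"uchi automaton. For LTL goals, Gutierrez, Najib,
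Perelli, and Wooldridge~\cite{GNPW20} compute punishment regions by parity
games. For turn-based games with $\omega$-automatic preferences, Bruy\`ere,
Filiot, Grandmont, and Raskin~\cite{BFGR26} prove that equilibrium outcomes are
$\omega$-regular, using alternating automata for the values of the coalitions
opposed to each player. All these approaches analyse a zero-sum game for each
player, and then prove that the solutions can be assembled into an equilibrium.
Our proof of Theorem~\ref{thm:main} omits the first step and reduces the second
to a single equation.

The ingredients have precedents. Bouyer, Brenguier, Markey, and
Ummels~\cite[Section~3.1]{BBMU15} cut and paste a given equilibrium to make its
outcome a lasso; here, unrelated profiles are pasted to obtain every outcome.
Describing a set of paths by the transitions that its members use is familiar
from fusion and limit closure~\cite{Eme83}, and from the branches of tree
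languages~\cite{NW98}. We do use a fixed point to \emph{compute} the automaton,
and we claim no novelty for it. The deletion rule of Section~\ref{sec:alg} is a
special case of the suspect construction of~\cite{BBMU15}, in the spirit of the
self-generating sets of~\cite{APS90}.

\section{Formal Framework}

Let $\Phi$ be a finite set of Boolean variables and $\Sigma=2^\Phi$ the set of
valuations. For a word $\pi=v_0v_1\cdots$, we write $\pi_{<k}$ for its first $k$
letters and $\pi_{\ge k}$ for the rest. An infinite word is \emph{ultimately
periodic} if it has finitely many distinct suffixes. \emph{Doubly exponential}
in $m$ means at most $2^{2^{p(m)}}$ for a fixed polynomial $p$.

A nondeterministic B\"uchi word automaton (NBW) accepts an infinite word if some
run on it, from one of the initial states, visits accepting states infinitely
often. Its language is nonempty if and only if some reachable accepting state
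lies on a cycle. Thus emptiness is decidable in polynomial time, and an NBW that
accepts some word accepts an ultimately periodic one.

\subsection{Linear Dynamic Logic on Finite Traces}

\LDLF{} has the syntax of propositional dynamic logic, with propositional
formulae as atomic programs, and is interpreted on nonempty finite words over
$\Sigma$. We need only the following standard fact, whose underlying translation
is also the starting point of~\cite{GPW}.

\begin{fact}[De Giacomo and Vardi~\cite{DV13,DV15}]\label{fact:dfa}
Given an \LDLF{} formula $\varphi$ over $\Phi$, one can construct, in time
doubly exponential in $|\varphi|+|\Phi|$, a complete deterministic finite
automaton over $\Sigma$ that accepts exactly the finite words satisfying
$\varphi$.
\end{fact}

An infinite word $\pi$ satisfies $\varphi$, written $\pi\models\varphi$, if one
of its prefixes does. Let $\DD_\varphi$ be the automaton of Fact~\ref{fact:dfa}
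with its accepting states made absorbing. If $\pi\models\varphi$, then the run
of $\DD_\varphi$ on $\pi$ eventually stays in an accepting state. Otherwise it
never visits one.

\subsection{Iterated Boolean Games and Reactive Modules Games}

A game $\GG$ has a set of players $N=\{1,\dots,n\}$, a partition
$\Phi_1,\dots,\Phi_n$ of $\Phi$, and \LDLF{} goals $\gamma_1,\dots,\gamma_n$. In
each round, the players simultaneously choose the values of their own variables.
In an iterated Boolean game (\iBGF) the choice is free. In a Reactive Modules
game (\RMGF) the variables of a player are divided among one or more modules,
each with finitely many initialisation and update commands
\[
  \phi \rightarrow x_1:=\psi_1;\ \dots;\ x_r:=\psi_r .
\]
The propositional formulae $\phi,\psi_1,\dots,\psi_r$ are evaluated on the
previous valuation, taken to be empty in the first round. For each of its
modules, the player executes a command whose guard $\phi$ is true: an
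initialisation command in the first round, and an update command afterwards. A
module with no such command does nothing, and unassigned variables keep their
values.

Only the following property matters below. Let $x$ be the previous valuation, or
$\bot$ in the first round. Then player $i$ chooses from a nonempty set
$\Ac_i(x)\subseteq 2^{\Phi_i}$, computable in exponential time. We put
\[
  \Ac(x)=\{v\in\Sigma : v\cap\Phi_i\in\Ac_i(x)\text{ for all } i\in N\}.
\]

\subsection{Strategies and Nash Equilibria}

A \emph{strategy} for player $i$ maps each $h\in\Sigma^*$ to an element of
$\Ac_i(x)$, where $x$ is the last letter of $h$, or $\bot$ if $h$ is the empty
word $\varepsilon$. A \emph{profile} consists of one strategy per player. We
regard it as a single function $\sigma:\Sigma^*\to\Sigma$ with
$\sigma(h)\in\Ac(x)$. Its \emph{outcome} is the play $\pi=v_0v_1\cdots$ given by
$v_k=\sigma(\pi_{<k})$.

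The \emph{residual} of a function $\sigma$ on $\Sigma^*$ after $h$ is the
function $\sigma/h:g\mapsto\sigma(hg)$. We call $\sigma$ \emph{finite-state} if
it is computed by a finite Moore machine or, equivalently, if it has finitely
many residuals. A profile is finite-state if and only if all its strategies are,
and its outcome is then ultimately periodic.%
\footnote{In~\cite{GPW}, an unassigned variable takes its value from the last
output of the machine, and here from the last valuation. These differ only when
the machine reads values of its own variables that it did not output, which
never happens in a play. A machine of either kind becomes one of the other kind,
with the same plays, if from the first such input onwards it executes the first
enabled command, if any, of each module.}

The \emph{losers} of a play $\pi$ are
$\Lose(\pi)=\{j\in N:\pi\not\models\gamma_j\}$. A profile is a \emph{Nash
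equilibrium} if no loser $j$ of its outcome can obtain an outcome satisfying
$\gamma_j$ by changing only its own strategy. A \emph{Nash run} is the outcome
of a Nash equilibrium.

We treat two \emph{settings} together: in one strategies are unrestricted, and
in the other, that of~\cite{GPW}, they are all finite-state. In the second
setting the expressiveness theorem must be stated with some care.

\begin{example}\label{ex:up}
Let a single player freely control $p$ and have the goal $p\vee\neg p$. With
finite-state strategies, the Nash runs are exactly the ultimately periodic
words. This set is not $\omega$-regular, since its complement is nonempty and
contains no ultimately periodic word. So an automaton can be required to be
correct only on ultimately periodic words. The proof in~\cite{GPW} likewise
restricts itself to such words.
\end{example}

\paragraph*{Equilibrium Checking}
\textsc{NE Non-Emptiness} asks whether a given game has a Nash equilibrium.
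Given also an \LDLF{} formula $\varphi$, \textsc{E-Nash} asks whether some Nash
run satisfies $\varphi$, and \textsc{A-Nash} whether all Nash runs do.

\section{Expressiveness}\label{sec:main}

Fix a game $\GG$ and one of the two settings. Consider the deterministic machine
that stores the last valuation, initially $\bot$, and runs
$\DD_{\gamma_1},\dots,\DD_{\gamma_n}$ in parallel. Let $Q$ be its set of states,
$q_0$ its initial state, and $q\cdot h$ the state reached from $q$ on the word
$h$. The size of $Q$ is doubly exponential in that of $\GG$. We write $\Ac(q)$
for $\Ac(x)$, where $x$ is stored in $q$, and $U(q)$ for the set of players
whose automata are not accepting in $q$. Along any play $\pi$, the sets
$U(q_0\cdot\pi_{<k})$ decrease and are eventually equal to $\Lose(\pi)$.

We now let the game start in any state. A \emph{profile from $q$} is a function
$\sigma:\Sigma^*\to\Sigma$ with $\sigma(h)\in\Ac(q\cdot h)$ for all $h$, which
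must be finite-state in the finite-state setting. The profiles of $\GG$ are the
profiles from $q_0$. If $\sigma$ is a profile from $q$, then $\sigma/h$ is a
profile from $q\cdot h$.

A valuation $w$ is a \emph{$j$-variant} of $v$ at $q$ if $w\in\Ac(q)$ and
$w\setminus\Phi_j=v\setminus\Phi_j$. A word $h=w_0\cdots w_{m-1}$, possibly
empty, is a \emph{$j$-history} of $\sigma$ from $q$ if each $w_t$ is a
$j$-variant of $\sigma(h_{<t})$ at $q\cdot h_{<t}$. In words, all moves are
legal and everyone except possibly $j$ follows $\sigma$. Clearly, if $h$ is a
$j$-history of $\sigma$ from $q$ and $g$ is a $j$-history of $\sigma/h$ from
$q\cdot h$, then $hg$ is a $j$-history of $\sigma$ from $q$.

\begin{definition}
A profile $\sigma$ from $q$ \emph{blocks} $L\subseteq N$ if $j\in U(q\cdot h)$
for every $j\in L$ and every $j$-history $h$ of $\sigma$ from $q$. In this case
we call the triple $(q,L,\sigma(\varepsilon))$ \emph{viable}, and $\sigma$ a
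\emph{witness} for it.
\end{definition}

\begin{lemma}\label{lem:block}
A profile from $q_0$ with outcome $\pi$ is a Nash equilibrium if and only if it
blocks $\Lose(\pi)$.
\end{lemma}

\begin{proof}
It suffices to see that the $j$-histories are exactly the prefixes of the
outcomes that $j$ can obtain by changing its own strategy. Every such prefix is
a $j$-history. Conversely, $j$ produces a given $j$-history $h$ by playing its
part of $h$ while the history is a proper prefix of $h$, and a fixed element of
$\Ac_j(x)$ otherwise, where $x$ is the last valuation or $\bot$. This strategy
is finite-state, so it is available in both settings.
\end{proof}

The NBW $\ANE$ guesses the losers and checks that every step is viable:
\begin{itemize}
\item its states are the pairs $(q,L)\in Q\times 2^N$;
\item $(q,L)$ is initial if $q=q_0$, and accepting if $U(q)=L$;
\item it moves from $(q,L)$ to $(q\cdot v,L)$ on the letter $v$ whenever
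      $(q,L,v)$ is viable.
\end{itemize}
It has $2^n|Q|$ states, a number doubly exponential in the size of $\GG$.

\begin{theorem}[Expressiveness]\label{thm:main}
Let $\GG$ be an \RMGF{} or an \iBGF. With unrestricted strategies, the Nash runs
of $\GG$ are exactly the words accepted by $\ANE$, and so form an
$\omega$-regular set. With finite-state strategies, they are exactly the
ultimately periodic words accepted by $\ANE$.
\end{theorem}

\begin{proof}
Let $\pi=v_0v_1\cdots$ and $q_k=q_0\cdot\pi_{<k}$.

Suppose that $\pi$ is the outcome of a Nash equilibrium $\sigma$. By
Lemma~\ref{lem:block}, $\sigma$ blocks $L=\Lose(\pi)$. Since $\pi_{<k}$ is a
$j$-history of $\sigma$ for every $j$, the residual $\sigma/\pi_{<k}$ is a
witness for $(q_k,L,v_k)$. So $(q_0,L)(q_1,L)\cdots$ is a run on $\pi$, and it
is accepting because eventually $U(q_k)=L$. If $\sigma$ is finite-state, then
$\pi$ is also ultimately periodic.

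Conversely, let $(q_0,L)(q_1,L)\cdots$ be an accepting run on $\pi$, so that
$L=\Lose(\pi)$. Fix one witness for each viable triple, and let $\sigma^k$ be
the witness for $(q_k,L,v_k)$. Write each $h\in\Sigma^*$ as $h=\pi_{<k}\,g$ with
$k$ as large as possible, and define
\begin{equation}\label{eq:splice}
  \sigma(\pi_{<k}\,g)=\sigma^k(g).
\end{equation}
This move is legal, since $q_k\cdot g=q_0\cdot h$. The outcome of $\sigma$ is
$\pi$, since $\sigma(\pi_{<k})=\sigma^k(\varepsilon)=v_k$. Now let $j\in L$ and
let $h=\pi_{<k}\,g$, with $k$ maximal, be a $j$-history of $\sigma$ from $q_0$.
Equation~\eqref{eq:splice} applies, with the same $k$, to every prefix of $g$.
Hence $g$ is a $j$-history of $\sigma^k$ from $q_k$, and
$j\in U(q_k\cdot g)=U(q_0\cdot h)$. Thus $\sigma$ blocks $L$, and is a Nash
equilibrium by Lemma~\ref{lem:block}.

In the finite-state setting we must also check that $\sigma$ has finitely many
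residuals when $\pi$ is ultimately periodic. If $h$ is not a prefix of $\pi$,
then $\sigma/h=\sigma^k/g$ is a residual of one of the finitely many
finite-state witnesses. If $h=\pi_{<k}$, then $\sigma/h$ is determined by the
pair $(q_k,\pi_{\ge k})$, which takes finitely many values.
\end{proof}

\section{NE Non-Emptiness and Equilibrium Checking Problems}\label{sec:alg}

To build $\ANE$ we have to list the viable triples. For $w\in\Sigma$, a
\emph{$w$-successor} of $(q,L,v)$ is any triple $(q\cdot w,L',u)$ with
$u\in\Sigma$ and
\[
  L'=\{j\in L : w\text{ is a $j$-variant of $v$ at $q$}\}.
\]
Start with the set $X$ of all triples $(q,L,v)$ such that $L\subseteq U(q)$ and
$v\in\Ac(q)$, and apply the following rule for as long as possible:
\begin{center}
\emph{delete a triple from $X$ if, for some $w\in\Sigma$, it has no
$w$-successor in $X$.}
\end{center}

\begin{lemma}\label{lem:delete}
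In either setting, the triples that remain are exactly the viable ones. In
particular, $\ANE$ is the same automaton in both settings.
\end{lemma}

\begin{proof}
Let $\sigma$ be a witness for $(q,L,v)$. Taking the empty history shows that the
triple is in $X$ initially. For any $w$, the one-letter word $w$ is a
$j$-history of $\sigma$ for all $j\in L'$, so $\sigma/w$ is a witness for the
$w$-successor $(q\cdot w,L',\sigma(w))$. Hence there cannot be a first viable
triple to be deleted.

Conversely, regard the final set $X$ as the set of states of a Moore machine. In
state $(q,L,v)$ it outputs $v$, and on reading $w$ it moves to a fixed
$w$-successor in $X$. Started in $(q,L,v)$, after reading $h$ it is in some
state $(q\cdot h,L_h,u)\in X$. Since $u\in\Ac(q\cdot h)$, it computes a
finite-state profile from $q$. If $j\in L$ and $h$ is a $j$-history of this
profile, then $j$ stays in the second component at every step, so
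$j\in L_h\subseteq U(q\cdot h)$. The profile is therefore a witness for
$(q,L,v)$.
\end{proof}

\begin{theorem}\label{thm:complexity}
For \RMGF{} and \iBGF, with unrestricted or with finite-state strategies, $\ANE$
can be constructed in doubly exponential time, and \textsc{NE Non-Emptiness},
\textsc{E-Nash}, and \textsc{A-Nash} are in 2EXPTIME.
\end{theorem}

\begin{proof}
There are at most $2^n|Q||\Sigma|$ triples, and the deletions take time
polynomial in this number. By Lemma~\ref{lem:delete}, this constructs $\ANE$.

By Theorem~\ref{thm:main}, $\GG$ has a Nash equilibrium if and only if $\ANE$
accepts some word. For the other two problems, take the product of $\ANE$ with
$\DD_\varphi$. If a pair of states is declared accepting when both components
are, then the product accepts the words of $\ANE$ that satisfy $\varphi$, and
\textsc{E-Nash} holds if and only if it is nonempty. If a pair is declared
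accepting when the first component is and the second is not, then the product
accepts the words of $\ANE$ that do not satisfy $\varphi$, and \textsc{A-Nash}
holds if and only if it is empty. All three tests are also correct for
finite-state strategies, because a nonempty NBW accepts an ultimately periodic
word. Each takes time polynomial in the size of a doubly exponential automaton.
\end{proof}

\section{Extensions}

Splicing also handles two variants considered in~\cite{GPW}. Nothing in the
previous sections depends on this one.

\paragraph*{Games with Quantified-Prefix Goals}
A \QPLDLF{} formula has the form $\exists\psi$ or $\forall\psi$, with $\psi$ in
\LDLF, and says that some or every nonempty prefix satisfies $\psi$. Let
$\DD_{\exists\psi}=\DD_\psi$, and let $\DD_{\forall\psi}$ be $\DD_{\neg\psi}$
with accepting and rejecting states exchanged. A run of either automaton is
eventually always accepting if the word satisfies the formula, and eventually
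always rejecting otherwise. Define $Q$ and $U$ as before. For every $q\in Q$ and
$\rho\in\Sigma^\omega$, the sets $U(q\cdot\rho_{<k})$ have an eventual value
$\Lose(q,\rho)$. We have $\Lose(q_0,\rho)=\Lose(\rho)$ and
\begin{equation}\label{eq:shift}
  \Lose(q,h\rho)=\Lose(q\cdot h,\rho).
\end{equation}

\paragraph*{Games with Strong Nash Equilibria}
A profile is a \emph{strong} Nash equilibrium if no nonempty set of losers of
its outcome can change their strategies so that all of their goals are
satisfied.

\medskip
For the algorithms we use one more standard result~\cite{GTW02}: two-player
turn-based B\"uchi games on finite graphs can be solved in polynomial time, and
the winner has a memoryless winning strategy.

\begin{theorem}\label{thm:ext}
With viability adapted as in the proof below, Theorems~\ref{thm:main}
and~\ref{thm:complexity} hold for goals and queries in \LDLF{} or \QPLDLF, both
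for Nash equilibria and for strong Nash equilibria.
\end{theorem}

\begin{proof}
An \LDLF{} formula $\psi$ is treated as $\exists\psi$. For a nonempty
$C\subseteq N$, define $C$-variants and $C$-histories with
$\bigcup_{j\in C}\Phi_j$ in place of $\Phi_j$. A \emph{$C$-play} is an infinite
word all of whose prefixes are $C$-histories. A profile from $q$ \emph{blocks} a
family $\CC$ of coalitions if $C\cap\Lose(q,\rho)\ne\emptyset$ for every
$C\in\CC$ and each of its $C$-plays $\rho$. Let $\CC(L)$ consist of the
singleton subsets of $L$ for Nash equilibria, and of all nonempty subsets of $L$
for strong ones. Call $(q,L,v)$ viable if some profile from $q$ with first move
$v$ blocks $\CC(L)$.

With unrestricted strategies, the $C$-plays are the outcomes that $C$ can obtain
by deviating. So a profile with outcome $\pi$ is an equilibrium if and only if
it blocks $\CC(\Lose(\pi))$. The same holds with finite-state strategies.
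Indeed, the $C$-plays of a finite-state profile that satisfy all the goals of
$C$ are recognised by an NBW. If there is one, then there is an ultimately
periodic one, and $C$ can produce it with finite-state strategies.

Now repeat the proof of Theorem~\ref{thm:main}. By~\eqref{eq:shift}, the
residuals of an equilibrium along its outcome are again witnesses. For the
converse, let $C\in\CC(L)$ and consider a $C$-play of the
profile~\eqref{eq:splice}. If it is $\pi$, then every member of $C$ loses.
Otherwise it is $\pi_{<k}\,\rho$ for a maximal $k$. Then $\rho$ is a $C$-play of
$\sigma^k$ from $q_k$, and some member of $C$ loses by~\eqref{eq:shift}. The
count of residuals is unchanged.

To compute viability, consider the following game on the doubly exponentially
many triples $(q,\CC,v)$ with $v\in\Ac(q)$. Adam picks $w\in\Sigma$, Eve picks
$u\in\Ac(q\cdot w)$, and the game moves to $(q\cdot w,\CC',u)$, where $\CC'$
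consists of those $C\in\CC$ for which $w$ is a $C$-variant of $v$ at $q$. Eve
wins if, infinitely often, every coalition in the current family meets the set
$U$ of the current state. Her strategies from $(q,\CC,v)$, read as functions of
Adam's moves, are the unrestricted profiles from $q$ with first move $v$. If
Adam spells out $\rho$, then the family stabilises to the set of $C\in\CC$ for
which $\rho$ is a $C$-play, and $U$ stabilises to $\Lose(q,\rho)$. So her
winning strategies are exactly those that block $\CC$. A memoryless one is a
finite-state profile. Hence, in both settings, $(q,L,v)$ is viable if and only
if $v\in\Ac(q)$ and Eve wins this B\"uchi game from $(q,\CC(L),v)$. This is
decidable in doubly exponential time, and the emptiness tests in the proof of
Theorem~\ref{thm:complexity} apply unchanged.
\end{proof}

\section{Concluding Remarks}

\paragraph*{Expressiveness and Computation}
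The two parts of the argument are independent. Theorem~\ref{thm:main} holds
because the players can see when a play is first left, and because a finite state
summarises the past. It does not require us to know which triples are viable, or
what their witnesses look like. A fixed point enters only when the viable
triples have to be listed.

\paragraph*{Scope}
We have reproved the expressiveness theorem of~\cite{GPW}, its three 2EXPTIME
upper bounds, and their versions for quantified-prefix goals and strong
equilibria. The results of that paper on \textsc{NE Membership}, on lower
bounds, and on memoryless and myopic strategies are separate, and are not
treated here.

\end{document}
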